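# Learning from discriminative feature feedback without interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative feature feedback, in which a teacher names a feature that tells two instances apart, makes decision trees and DNF formulas efficiently learnable. The known algorithms are interactive: they keep returning to instances of their own choosing. We show that a static data set is enough. Given independent random pairs of labeled instances, with one distinguishing feature for each pair whose labels differ, our algorithm learns in polynomial time under every distribution. It requires only that the teacher's answers have low rank as a function of the two instances. This holds for every consistent teacher in the standard cluster model, for natural teachers of DNF and general Boolean formulas, and for anonymous crowds of such teachers. The bounds do not depend on the number of available features. The algorithm builds a deep network one layer at a time, using singular value decompositions. We also give superpolynomial statistical query lower bounds when the teacher is inconsistent, and when the explanations concern single instances instead of pairs.

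## 1 Introduction

Many concepts that people find simple appear to be intractable to learn from labels. Under widely used hardness assumptions, this is the case for DNF formulas [6], and for Boolean formulas and finite automata [15]. Dasgupta, Dey, Roberts and Sabato [7] showed that a small amount of explanation can remove the obstacle. Their learner supports each prediction with an earlier instance. If the prediction is wrong, a teacher names a *discriminative feature* that separates the new instance from the earlier one. With this feedback, decision trees and DNF formulas are learned efficiently.

This protocol changes supervised learning in two ways at once: it adds explanations, and it adds interaction. The two have very different costs. Think of an annotator who is shown two photographs from a collection, labels them "heron" and "duck", and adds "long legs". Such records can be gathered once, from many people, and then used by anyone. Interaction requires a teacher who is present for each run of each learning algorithm.

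In this paper we ask which of the two is responsible for the computational gain. We find that, for a consistent teacher, the explanations alone are enough.

### 1.1 Interactive versus passive feature feedback

The algorithm of [7] stores a representative instance for each cluster of the data. It has the teacher compare that instance with many others, and joins the answers into a conjunction. It knows which features belong together because they were all given for the same representative.

In the *passive* setting that we study, the data consist of independent random pairs. Typically no instance is seen twice, so the learner hears at most one feature about any instance. It is not told which clusters a pair came from, or which answers concern the same cluster. It can of course collect the features that get named. But this does not by itself help with computation, since the hardness results hold even when the relevant features are known.

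### 1.2 Contributions

Our main result (Theorem 3) is a polynomial-time, distribution-free learning algorithm for the passive setting. Its complexity depends on the *rank* of the teacher: for each possible answer, form the matrix that records how likely that answer is on each pair, and add up the ranks. The algorithm needs an upper bound on this number, and no other knowledge of how the teacher represents the concept.

A consistent teacher with $m$ clusters, as in [8, 22], has rank at most $m^2$. Thus separable-DNF concepts, including multi-class decision trees, can be learned from such a teacher with no interaction. The same algorithm learns DNF formulas and arbitrary Boolean formulas. It also learns branching programs, if an explanation may assign signed weights to features. It can pool the answers of anonymous annotators who think about the concept in different ways.

The analysis rests on a simple fact: *no feature distinguishes an instance from itself*. The learner fits a low-rank model of the teacher's answers. The true answer probabilities sum to one on every pair. If the learner's classifier is poor, then its modeled probabilities fall short of one on pairs $(x,x)$. Such pairs need never occur in the data. However, a low-rank matrix with a large trace has a large norm, so the defect is also present on typical pairs. The model itself determines this defect, and one more layer of computation can therefore improve the fit.

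Lastly, we show that the conditions of the theorem matter. The original protocol [7] lets the teacher vary its choice among valid features from one pair to the next. With such a teacher, passive learning of decision trees has superpolynomial statistical query complexity (Theorem 8). The same is true of learning DNF from *predictive* feature feedback, where a positive instance comes with a random literal of its term (Theorem 9). Since our algorithm needs only statistical queries, this separates the two types of feedback.

### 1.3 Other related work

Dasgupta and Sabato [8] and Sabato [22] made the algorithm of [7] robust to exceptions. They also treat i.i.d. streams, but the learner still chooses the instance used for comparison. Bar Oz, Lechner and Sabato [1] characterize the optimal mistake bound of the interactive protocol for general classes of teachers, without regard to running time. Hopkins et al. [12] learn decision trees by asking whether two instances share a leaf. Predictive feature feedback is analyzed in [19]. To our knowledge, no efficient algorithm was known for learning DNF or separable-DNF concepts from independent explained pairs.

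Hard concepts also become learnable when the teacher supplies the values of intermediate concepts or steps of computation [21, 18, 5]. Our teacher names only input features.

We use several ideas from elsewhere. Finding a feature that separates a positive from a negative instance is the game of Karchmer and Wigderson [13], and our teacher for formulas follows their strategy. The sum of ranks in Definition 1 is essentially a complexity measure that goes back to Razborov [20], and that Gál [10] used to characterize span programs. Low rank underlies query algorithms for automata [2] and spectral algorithms for hidden Markov models [11]. Growing a network by alternating products with linear algebra was proposed by Livni, Shalev-Shwartz and Shamir [17]; see [23] for a recent layerwise spectral method for compositional targets. Our potential argument is an energy increment in the style of Frieze and Kannan [9], and the lower bounds use the Fourier method of [3]. What we add is the trace argument, which shows that a network of fixed polynomial width keeps making progress.

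## 2 The feedback model

Suppose that the goal is to classify animals. A passive data set might begin as follows.

- *bat* is a `mammal` and *owl* is a `bird`. The first, unlike the second, **has-fur**.
- *trout* is a `fish` and *eel* is a `fish`.
- *gecko* is a `reptile` and *newt* is an `amphibian`. The first, unlike the second, **has-scales**.

The pairs are random, and the learner has no further access to whoever explained them.

### 2.1 An abstract model of a teacher

Let $c^*:\mathcal X\to\mathcal Y$ be the target concept, where $\mathcal Y$ is finite. Let $\Phi$ be a possibly infinite set of features $\phi:\mathcal X\to\{0,1\}$, closed under negation. Once a feature has been named, the learner can evaluate it on any instance. All functions are assumed measurable.

On an ordered pair $(x,x')$, a *single-feature teacher* gives an *answer*, possibly at random. The answer is the symbol $\mathsf{same}$ if $c^*(x)=c^*(x')$. Otherwise it is a feature $\phi$ with $\phi(x)=1$ and $\phi(x')=0$.

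Our proof allows a little more. A general *teacher* returns a random vector $w=(w_a)$ of real weights, indexed by answers, such that:

- (T-1) $w_{\mathsf{same}}=\mathbf 1[c^*(x)=c^*(x')]$, and $w_\phi\neq0$ only if $\phi(x)=1$ and $\phi(x')=0$.
- (T-2) $\mathbb E[\sum_a w_a\mid x,x']=1$.
- (T-3) $\sum_a w_a^2\le B^2$, for some number $B\ge1$ that we call the teacher's *weight*.

For a single-feature teacher, $w$ is the indicator vector of the answer and $B=1$. We write
$$M_a(x,x')=\mathbb E[w_a\mid x,x'].$$

**Definition 1 (Rank of a teacher)** *A teacher has rank at most $r$ if there is a list of $r$ triples $(a_j,p_j,q_j)$, with $a_j$ an answer and $p_j,q_j$ bounded real functions on $\mathcal X$, such that the teacher uses only the listed answers, and for every $a$,*
$$M_a(x,x')=\sum_{j:\,a_j=a}p_j(x)\,q_j(x').$$

Some restriction on the teacher is needed. One who always names the first coordinate on which the instances differ conveys nothing beyond the labels.

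### 2.2 The learning protocol

Let $D$ be an unknown distribution on $\mathcal X$. The learner receives independent records generated as in Figure 1. Its goal is a classifier $\hat c$ with small error, $\mathrm{err}(\hat c)=\Pr_{x\sim D}[\hat c(x)\ne c^*(x)]$.

> - Instances $x$ and $x'$ are drawn independently from $D$.
> - The teacher produces $w$ for the pair $(x,x')$.
> - The learner receives $(x,\,c^*(x),\,x',\,c^*(x'),\,w)$.

Figure 1: One explained pair.

### 2.3 When is the rank small?

**Clusters.** In the model of [7], $\mathcal X$ is covered by clusters $G_1,\dots,G_m$, each with a single label, and each $x$ is assigned a cluster $G(x)$ that contains it. When the labels differ, the teacher names a feature that is true on all of $G(x)$ and false on all of $G(x')$. The concepts that admit such a teacher are the separable-DNF concepts of size $m$, which include decision trees with $m$ leaves. The teacher is *consistent* if it always names the same feature for the same ordered pair of clusters. This is part of the model in [8, 22].

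**DNF formulas.** Each positive instance is assigned a term that it satisfies. The teacher picks a literal of that term which the negative instance violates. The choice may be random, and may depend in any way on the term and the negative instance. Here and in the next example, the literal is negated if the negative instance comes first in the pair.

**Boolean formulas.** Take an AND/OR formula with features at its leaves. The teacher walks down from the root. At an OR gate it moves to the first child, or a uniformly random child, among those true on the positive instance. At an AND gate it does the same among the children false on the negative instance. Every gate visited is true on the positive instance and false on the negative one, so the leaf reached is a valid answer.

**Branching programs.** Take a branching program whose internal nodes test features and whose sinks carry labels. Let $I_v(x')$ indicate that $x'$ would still receive the label $c^*(x')$ if it were started at node $v$. For each edge $(v,v')$ on the path of $x$, the teacher adds $I_v(x')-I_{v'}(x')$ to the weight of the literal on that edge.

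**Lemma 2** *The following bounds hold.*

1. *A consistent teacher with $m$ clusters has rank at most $m^2$.*
2. *The teacher for a DNF formula with $m$ terms of length at most $k$ has rank at most $2mk+2$.*
3. *The teacher for a formula with $s$ leaves has rank at most $2s+2$.*
4. *The teacher for a branching program with $s$ nodes has rank at most $2s$ and weight at most $s$.*
5. *Suppose that each pair is explained by one of several teachers for $c^*$, chosen at random independently of the pair. The resulting rank is at most the sum of their ranks.*
6. *Let $\Phi$ be finite. Suppose that a teacher follows a single-feature teacher of rank $r$ with a known probability $\gamma>0$, and otherwise explains differing labels by a uniformly random feature that is true on $x$ and false on $x'$. Then the learner can simulate a teacher of rank at most $r+|\Phi|$ and weight at most $2/\gamma$.*

The proof is in Appendix A. Note that in part 5 the ranks add, although the common refinement of the teachers' clusterings can be exponentially large.

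## 3 A polynomial-time learning algorithm

### 3.1 The algorithm

With each answer $a$ we associate two *gates*,
$$\alpha_\phi=\phi,\qquad \beta_\phi=1-\phi,\qquad \alpha_{\mathsf{same}}=\beta_{\mathsf{same}}=1 .$$
By (T-1), $M_a(x,x')=\alpha_a(x)M_a(x,x')\beta_a(x')$.

The algorithm appears in Figure 2. It maintains a representation $u:\mathcal X\to\mathbb R^d$ whose Euclidean norm satisfies $|u(x)|\le1$ everywhere. In each round it fits the teacher's answers by gated bilinear forms in $u$, of total rank $r$. The factors of this fit become the next representation. The parameters are
$$d=2r+1,\qquad T=\left\lceil (54rB/\epsilon)^2\right\rceil,\qquad \rho=3T\sqrt{2d},\qquad \lambda=(90T\rho^2)^{-2},\qquad \tau=\frac{\lambda}{6T}.$$
A *batch* consists of $n_0=\lceil16(T+1)(B^2+2r+4)/(\tau^2\delta)\rceil$ records that have not been used before.

> Initialize $u_1(x)=(1,0,\dots,0)$.
>
> For $t=1,\dots,T+1$, writing $u=u_t$:
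>
> 1. From one batch, compute the empirical estimates $\widehat C_a$ and $\widehat b_y$ of
> $$C_a=\mathbb E\big[w_a\,u(x)u(x')^\top\big],\qquad b_y=\mathbb E\big[\mathbf 1[c^*(x)=y]\,u(x)\big].$$
> Keep the $r$ matrices $\widehat C_a$ of largest Frobenius norm, and set the rest to zero.
> 2. From another batch, for $\mathsf{same}$ and for each answer kept, compute the empirical estimates $\widehat P_a$ and $\widehat Q_a$ of
> $$P_a=\mathbb E\big[\alpha_a(x)u(x)u(x)^\top\big],\qquad Q_a=\mathbb E\big[\beta_a(x)u(x)u(x)^\top\big].$$
> Set $F_a=\widehat P_a+2\lambda I$ and $H_a=\widehat Q_a+2\lambda I$.
> 3. Compute a singular value decomposition of each $\widehat Z_a=F_a^{-1/2}\widehat C_aH_a^{-1/2}$. Let $\sigma_1,\dots,\sigma_r$ be the $r$ largest singular values overall. Say that $\sigma_j$ comes from answer $a(j)$, with left and right unit vectors $\xi_j,\zeta_j$. Define
> $$g_j(x)=\alpha_{a(j)}(x)\,\xi_j^\top F_{a(j)}^{-1/2}u(x),\qquad h_j(x)=\beta_{a(j)}(x)\,\zeta_j^\top H_{a(j)}^{-1/2}u(x).$$
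> Pad with zeros if there are fewer than $r$ singular values.
> 4. Let $z=(1,g_1,h_1,\dots,g_r,h_r)$ and $u_{t+1}(x)=z(x)/\max(\rho,|z(x)|)$.
> 5. Let $\hat c_t(x)=\arg\max_y\,u(x)^\top F_{\mathsf{same}}^{-1}\,\widehat b_y$.
>
> Return whichever of $\hat c_1,\dots,\hat c_T$ makes the fewest errors on a final batch.

Figure 2: An algorithm that learns from independent explained pairs.

Answers and labels that do not appear in a batch have estimate zero and need not be stored. The output is a network of width $2r+1$ and depth at most $T$.

### 3.2 Error bounds

We count the evaluation of a named feature as one step, and a spectral decomposition of a $d\times d$ matrix as $\mathrm{poly}(d)$ steps.

**Theorem 3** *Let $\epsilon,\delta\in(0,1)$. For every distribution $D$, concept $c^*$, and teacher of rank at most $r$ and weight at most $B$, the algorithm of Figure 2 returns, with probability at least $1-\delta$, a classifier with error at most $\epsilon$. Its sample size and running time are polynomial in $r$, $B$, $1/\epsilon$ and $1/\delta$. The error guarantee still holds if a fraction $\tau/(8B)$ of each batch is replaced by arbitrary records satisfying (T-3).*

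The proof uses four lemmas. The first deals with sampling. Norms of matrices are Frobenius norms unless marked "op". The norm of a tuple, such as $C=(C_a)$ or $b=(b_y)$, is the square root of the sum of the squared norms of its entries.

**Lemma 4** *With probability at least $1-\delta$, in every round $\|\widehat C-C\|\le\tau$ and $\|\widehat b-b\|\le\tau$, and the estimates in step 2 are within $\lambda$ of their true values. On the same event, the error rates on the final batch are within $\epsilon/4$ of their true values.*

PROOF: Condition on the earlier batches. Before corruption, the estimate of the tuple $C$ is a mean of i.i.d. vectors of norm at most $B$. By Chebyshev's inequality, it is off by more than $\tau/4$ with probability at most $16B^2/(n_0\tau^2)$. The same bound, with $1$ in place of $B$, applies to the tuple $b$, to each of the at most $2r+2$ matrices in step 2, and to each final error rate. These probabilities sum to at most $\delta$.

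Corruption moves each mean by at most a further $\tau/4$. So each is within $\tau/2\le\min(\lambda,\epsilon/4)$ of its true value. The pruning in step 1 selects a nearest tuple with at most $r$ nonzero entries. Since $C$ is such a tuple, pruning at most doubles the error. □

From now on we assume this event. For answers not treated in step 2, put $\widehat P_a=P_a$ and $\widehat Q_a=Q_a$. This does not affect the algorithm, since $\widehat C_a=0$ for those answers. Then for all $a$,
$$F_a\succeq P_a+\lambda I,\qquad \|F_a-P_a\|_{\rm op}\le3\lambda,\tag{1}$$
and likewise for $H_a$ and $Q_a$.

We identify a kernel $K\in L^2(D\times D)$ with the operator $(Kv)(x)=\mathbb E_{x'}[K(x,x')v(x')]$ on $L^2(D)$. Its $L^2$ norm $\|K\|$ is then its Hilbert–Schmidt norm. We write $g\otimes h$ for the kernel $g(x)h(x')$, which has trace $\mathbb E[g(x)h(x)]$. If $K$ has finite rank, then Cauchy–Schwarz applied to its singular values gives
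$$|\mathrm{tr}\,K|\le\sqrt{\mathrm{rank}\,K}\;\|K\|.\tag{2}$$
By (T-3) and Jensen's inequality, $\sum_aM_a(x,x')^2\le B^2$ everywhere. In particular the tuple $M=(M_a)$ has $\|M\|\le B$.

The learner's model of the teacher in round $t$ is the tuple $K=(K_a)$, where
$$K_a=\sum_{j:\,a(j)=a}\sigma_j\,g_j\otimes h_j .$$
We track its distance from the truth, and its failure to sum to one:
$$e_t=\|M-K\|,\qquad R_t=1\otimes1-\sum_aK_a .$$

Define $U_a:\mathbb R^d\to L^2(D)$ by $(U_a\xi)(x)=\alpha_a(x)\,\xi^\top F_a^{-1/2}u(x)$. Define $V_a$ in the same way from $\beta_a$ and $H_a$. By (1), $U_a^*U_a=F_a^{-1/2}P_aF_a^{-1/2}\preceq I$. So $U_a$ is a contraction, and so is $V_a$. The operators $\Pi_a=U_aU_a^*$ and $\Pi'_a=V_aV_a^*$ therefore lie between $0$ and $I$. Put
$$M^\circ_a=\Pi_aM_a\Pi_a'.$$

The next lemma says that each round competes with every gated bilinear model whose coefficients are not too large.

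**Lemma 5** *In each round $t$:*

*(a) $\|g_j\|,\|h_j\|\le1$ in $L^2(D)$, and $\sum_j\sigma_j^2\le4B^2$.*

*(b) $\|K-M^\circ\|\le1/(3T)$ and $e_t\le2B$.*

*(c) If $N_a(x,x')=\alpha_a(x)\beta_a(x')\,u_t(x)^\top W_a\,u_t(x')$ for a finitely supported tuple $W$ of matrices, then*
$$e_t\le\|M-N\|+6\sqrt\lambda\,\|W\|+\frac1{3T}.$$

PROOF: Let $Z_a=F_a^{-1/2}C_aH_a^{-1/2}$. The two instances in a record are independent, and the gates leave $M_a$ unchanged, so $Z_a=U_a^*M_aV_a$. Hence the block-diagonal matrix $Z$ has rank at most $r$ and norm at most $B$. By Lemma 4 and (1), $\|\widehat Z-Z\|\le\tau/\lambda=1/(6T)$. Thus $\sum_j\sigma_j^2\le\|\widehat Z\|^2\le4B^2$. Since $g_j=U_{a(j)}\xi_j$ and $h_j=V_{a(j)}\zeta_j$, this proves (a).

Step 3 selects a best rank-$r$ approximation $\widetilde Z$ of $\widehat Z$, so $\|\widetilde Z-Z\|\le2\|\widehat Z-Z\|\le1/(3T)$. We have $K_a=U_a\widetilde Z_aV_a^*$ and $M_a^\circ=U_aZ_aV_a^*$, which gives the first claim of (b).

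On tuples of kernels, the map $(N_a)\mapsto(\Pi_aN_a\Pi'_a)$ is self-adjoint with spectrum in $[0,1]$. Therefore
$$\mathcal E:(N_a)\mapsto(N_a-\Pi_aN_a\Pi_a')$$
is a contraction. It follows that $e_t\le\|\mathcal EM\|+1/(3T)\le2B$.

For (c), let $J_a=U_aF_a^{1/2}$ and $J'_a=V_aH_a^{1/2}$. Both are contractions, because $|u|\le1$, and $N_a=J_aW_aJ_a'^*$. Moreover,
$$(I-\Pi_a)J_a=U_aF_a^{-1/2}(F_a-P_a),$$
which by (1) has operator norm at most $3\sqrt\lambda$. The same holds for $(I-\Pi'_a)J'_a$. From the identity
$$N_a-\Pi_aN_a\Pi_a'=(I-\Pi_a)N_a+\Pi_aN_a(I-\Pi'_a)$$
we get $\|\mathcal EN\|\le6\sqrt\lambda\|W\|$. Now use $\|\mathcal EM\|\le\|M-N\|+\|\mathcal EN\|$. □

We come to the trace argument. It shows that $R_t$ is large whenever the classifier is poor.

**Lemma 6** $\mathrm{err}(\hat c_t)\le4\sqrt{2r}\,\|R_t\|+3r/T$.

PROOF: If $a(j)$ is a feature $\phi$, then $g_j$ vanishes where $\phi=0$ and $h_j$ vanishes where $\phi=1$. Thus $g_j(x)h_j(x)=0$ for every $x$, and so $\mathrm{tr}\,K_\phi=0$ for every feature. Consequently
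$$\mathrm{tr}\,R_t=1-\mathrm{tr}\,K_{\mathsf{same}} .$$

Let $f_y(x)=\mathbf 1[c^*(x)=y]$. Write $U=U_{\mathsf{same}}=V_{\mathsf{same}}$ and $\Pi=UU^*$. Since $M_{\mathsf{same}}=\sum_yf_y\otimes f_y$, we have $\mathrm{tr}\,M^\circ_{\mathsf{same}}=\sum_y\|\Pi f_y\|^2$. Also $\sum_y\|f_y\|^2=1$ and $(I-\Pi)^2\preceq I-\Pi^2$. Therefore
$$\sum_y\|f_y-\Pi f_y\|^2\;\le\;1-\mathrm{tr}\,M^\circ_{\mathsf{same}}\;=\;\mathrm{tr}\,R_t+\mathrm{tr}\,(K_{\mathsf{same}}-M^\circ_{\mathsf{same}}).$$
The kernel $R_t$ has rank at most $r+1\le2r$. The last difference has rank at most $d$, since its range lies in that of $U$. By (2) and Lemma 5(b), the right side is at most $\sqrt{2r}\|R_t\|+\sqrt d/(3T)$.

The scores in step 5 are $\hat f_y=UF_{\mathsf{same}}^{-1/2}\widehat b_y$, while $\Pi f_y=UF_{\mathsf{same}}^{-1/2}b_y$. So $\sum_y\|\hat f_y-\Pi f_y\|^2\le\tau^2/\lambda$. If $x$ is misclassified, some wrong label scores at least as high as the correct one, which forces $\sum_y(f_y(x)-\hat f_y(x))^2\ge1/2$. Hence
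$$\mathrm{err}(\hat c_t)\le2\sum_y\|f_y-\hat f_y\|^2\le4\sqrt{2r}\,\|R_t\|+\frac{4\sqrt d}{3T}+\frac{4\tau^2}{\lambda}.$$
The last two terms sum to at most $3r/T$. □

Next we show that a large $R_t$ forces progress in the following round.

**Lemma 7** *For $t\le T$,*
$$e_{t+1}^2\le e_t^2-\frac{\|R_t\|^2}{2r}+\frac{5B^2}{T}.$$

PROOF: We exhibit a model that round $t+1$ must compete with. Let $K$ and $z$ be those of round $t$, and write $R=R_t$. Let $\mathcal A$ be the set of answers with $M_a\ne0$ or $K_a\neq0$. Its size $q$ satisfies $1\le q\le2r$. For $a\in\mathcal A$, put
$$N_a(x,x')=K_a(x,x')+\frac1q\,\alpha_a(x)R(x,x')\beta_a(x'),$$
and put $N_a=0$ otherwise. The gates leave $M_a-K_a$ unchanged, and (T-2) gives $\sum_a(M_a-K_a)=R$. Therefore
$$\|M-N\|^2\le e_t^2-\frac2q\sum_{a\in\mathcal A}\langle M_a-K_a,R\rangle+\frac{\|R\|^2}q=e_t^2-\frac{\|R\|^2}{q}\le e_t^2-\frac{\|R\|^2}{2r}.\tag{3}$$

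Both $K_a$ and $R$ are bilinear forms in $z(x)$ and $z(x')$. By Lemma 5(a), the coefficients of the tuple $K$ have norm at most $2B$, and those of $R$ have norm at most $\sqrt{1+4B^2}\le3B$. Thus
$$N_a(x,x')=\alpha_a(x)\beta_a(x')\,z(x)^\top W_a\,z(x'),\qquad\|W\|\le5B.$$

It remains to account for the normalization in step 4. Let $\theta(x)=\min(1,\rho/|z(x)|)$, so that $\theta z=\rho u_{t+1}$. Put $N'_a(x,x')=\theta(x)\theta(x')N_a(x,x')$. This tuple has the form required by Lemma 5(c) in round $t+1$, with coefficients $\rho^2W$. Since $\mathbb E|z|^2\le d$, Markov's inequality gives $\Pr[\theta(x)\theta(x')\ne1]\le2d/\rho^2$. Using the pointwise bound on $M$,
$$\|M-N'\|\le\big\|\theta(x)\theta(x')(M-N)\big\|+\big\|(1-\theta(x)\theta(x'))M\big\|\le\|M-N\|+\frac{B\sqrt{2d}}\rho .$$
Lemma 5(c) now yields
$$e_{t+1}\le\|M-N\|+\frac{B\sqrt{2d}}{\rho}+30B\rho^2\sqrt\lambda+\frac1{3T}\le\|M-N\|+\frac BT .$$
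Square this, and apply (3) together with $\|M-N\|\le e_t\le2B$. □

The theorem follows by summing over rounds.

**Proof of Theorem 3:** By Lemma 7 and the bound $e_1\le2B$,
$$\sum_{t=1}^T\|R_t\|^2\le2r(4B^2+5B^2)=18rB^2 .$$
So some $t\le T$ has $\|R_t\|^2\le18rB^2/T$. For this $t$, Lemma 6 gives
$$\mathrm{err}(\hat c_t)\le\frac{24rB}{\sqrt T}+\frac{3r}T\le\frac{27rB}{\sqrt T}\le\frac\epsilon2 .$$
By Lemma 4, the classifier selected on the final batch has error at most $\epsilon$.

The algorithm reads $2T+3$ batches. Evaluating $u_t$ takes at most $rT$ feature evaluations and $O(r^2T)$ arithmetic operations, and the matrices that it decomposes are $d\times d$. The sample size and running time are therefore polynomial. □

### 3.3 What cannot be relaxed

Independence within a pair is essential. Take any decision tree with $m$ leaves, and place two copies of it below a root that tests a new, irrelevant random bit. Let the teacher name the feature at which the paths of $x$ and $x'$ part. If the pairs are arranged always to differ on the new bit, the explanations are useless, although the two instances have the same marginal distribution.

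The same device shows that the tolerable rate of adversarial corruption must fall polynomially with $r$, unless decision trees can be learned efficiently from labels alone. Put a complete tree on $\lceil\log_2m\rceil$ irrelevant bits on top. The rank is $O(m^4)$. All but a $1/m$ fraction of independent pairs are separated within this top part, and an adversary can erase the remaining explanations.

Our other two results are in the statistical query model [14]. Here the learner submits functions of a record with values in $[-1,1]$, and receives their expectations up to an additive tolerance. When $\Phi$ is a finite list, the algorithm of Figure 2 runs in this model with a number of queries and an inverse tolerance polynomial in $|\Phi|,r,B,1/\epsilon$. This is because its analysis uses only the estimates of Lemma 4.

Say that a family of problems has *statistical query complexity above $Q$* if no algorithm making $Q$ queries of tolerance $1/Q$ achieves error at most $1/4$, with probability at least $1/2$, on every member of the family.

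**Theorem 8** *For infinitely many $m$, there is a family of decision trees with at most $m$ leaves over $O(\log^{3/2}m)$ variables, each with a single-feature teacher, such that:*

- *whenever the labels differ, the teacher's feature separates the entire leaf of $x$ from the entire leaf of $x'$;*
- *learning from explained pairs under the uniform distribution has statistical query complexity above $m^{\Omega(\log\log m)}$.*

These teachers satisfy the assumptions of [7], so the interactive algorithm makes at most $m^2$ mistakes with them. The ability to return to an instance thus protects the learner against inconsistency. The proof is in Appendix B.

**Theorem 9** *Suppose that a record consists of one labeled instance and, if it is positive, a uniformly random literal of the first term that it satisfies. For infinitely many $n$, distribution-free learning of DNF formulas with $n$ variables and at most $n^3$ terms has statistical query complexity above $n^{\Omega(\log n/\log\log n)}$.*

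By Lemma 2 and Theorem 3, the problem becomes polynomial if the literal is instead drawn from those that a second random instance violates. The proof is in Appendix C.

## 4 An illustrative example

Let $c^*$ be the parity of two uniform bits $x_1,x_2\in\{-1,1\}$. When the labels differ, exactly one bit differs, and the teacher names it. We follow an idealized run, with exact expectations, orthogonal projections in place of regularization, and no normalization.

| Round | Span of $u_t$ | $e_t^2$ | $R_t(x,x')$ | $\mathrm{tr}\,R_t$ | Error |
|---|---|---|---|---|---|
| 1 | $1$ | $1/2$ | $(x_1x_1'+x_2x_2')/4$ | $1/2$ | $1/2$ |
| 2 | $1,\ x_1,\ x_2$ | $1/4$ | $x_1x_2x_1'x_2'/2$ | $1/2$ | $1/2$ |
| 3 | $1,\ x_1,\ x_2,\ x_1x_2$ | $0$ | $0$ | $0$ | $0$ |

In the first round the learner picks up the two bits. In the second, it finds that the first bit is named only when the second bits agree. Modeling this requires the product $x_1x_2$, which then enters the representation. The classification error shows no progress for two rounds, but the model of the teacher improves in each.

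## 5 Conclusions and further directions

For a consistent teacher, the computational benefit of discriminative features does not depend on interaction. One feature per random pair suffices, and a single algorithm handles clusters, DNF formulas and general formulas without being told which it faces.

The exponents in our sample bound are large, and we have not tried to optimize them. What are the right rates? Can end-to-end gradient descent on a loss for predicting the teacher's answers achieve the same guarantee?

Our lower bounds apply only to statistical query algorithms, and it would be good to base them on a standard cryptographic assumption. Finally, the classifier we produce is a deep network. We do not know whether independent explained pairs suffice to find a short list of rules efficiently.

## A Proof of Lemma 2

PROOF: For part 1, use one triple for each ordered pair of clusters $(G_i,G_j)$. It consists of the answer for that pair and the indicators of $G(x)=G_i$ and $G(x')=G_j$.

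In parts 2–4, the answer $\mathsf{same}$ needs one triple per label.

For part 2, suppose that $x$ is positive and $x'$ is negative. Use one triple for each term and each of its literals. The first function indicates that $x$ is assigned that term. The second is the probability that the literal is chosen, given the term and $x'$, and is zero when $x'$ is positive. The opposite order is symmetric.

For part 3, the probability of reaching a given leaf is a product over the gates on its path. The factors at OR gates depend only on the positive instance, and those at AND gates only on the negative instance. After multiplying by the indicators of the labels, we get one triple per leaf for each order.

For part 4, if $x'$ satisfies the literal on edge $(v,v')$, then $I_v(x')=I_{v'}(x')$. This gives (T-1). Along the path of $x$, the weights telescope to $1-\mathbf 1[c^*(x)=c^*(x')]$, which gives (T-2). The path has at most $s-1$ edges, so $\sum_a|w_a|\le s$. Each edge contributes one triple, with functions $\mathbf 1[x\text{ uses }(v,v')]$ and $I_v(x')-I_{v'}(x')$. There are two edges per internal node and at most one label per sink.

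For part 5, concatenate the lists, scaling each by the probability of its teacher.

For part 6, let $\pi(x,x')$ be the uniform distribution on features that are true on $x$ and false on $x'$. When the labels differ, the learner replaces the indicator vector $w$ by $(w-(1-\gamma)\pi)/\gamma$. This vector has norm at most $2/\gamma$, and has the same expectation as the answer of the underlying teacher. Adding a zero triple for each feature puts all the answers on the list. □

## B Proof of Theorem 8

Both lower bounds use the following standard observation. We write $P\psi$ for the expectation of $\psi$ under $P$.

**Lemma 10** *Consider a random binary classification problem, with record distribution $P$. Let $P_0$ be a fixed distribution on records, under which the label of $x$ is a fair coin independent of $x$. Suppose that $\mathbb E|P\psi-P_0\psi|\le\nu$ for every fixed query $\psi$, where $\nu<1/64$. Then the statistical query complexity is above $\nu^{-1/3}$.*

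PROOF: Let $Q=\nu^{-1/3}$. Fix the algorithm's coins, and run it with the answers $P_0\psi$. This determines at most $Q$ queries and a classifier, whose error indicator we treat as one more query. By Markov's inequality, with probability at least $1-(Q+1)Q\nu>1/2$, all of them satisfy $|P\psi-P_0\psi|\le1/Q$. In that case the answers are legal, and the error is at least $1/2-1/Q>1/4$. □

For $I\subseteq[n]$, let $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$ and $\hat g(I)=\mathbb E_x[g(x)\chi_I(x)]$, with $x$ uniform on $\{0,1\}^n$. If $|g|\le1$ is fixed and $I$ is a uniformly random set of size $j$, then Parseval's identity gives
$$\mathbb E|\hat g(I)|\le\binom nj^{-1/2}.\tag{4}$$

**The tree.** Let $n$ be large. Put $k=\lceil n^{2/3}\rceil$, $p=n^{-1/3}$, $\ell=\lfloor k/100\rfloor$ and $A=[k]$. Draw independent uniform subsets $A_1,\dots,A_\ell$ of $A$. The *address* $\mathrm{ad}(x)\in\mathbb F_2^\ell$ is the vector of parities of $x$ on these sets. Independently for each address $v$, draw $S_v\subseteq[n]\setminus A$ by including each element independently with probability $p$. The tree reads all of $A$, then all of $S_{\mathrm{ad}(x)}$, and outputs
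$$c(x)=\chi_{S_{\mathrm{ad}(x)}}(x).$$

For $J\subseteq[\ell]$, let $A_J$ be the symmetric difference of the $A_j$ with $j\in J$. With probability $1-o(1)$, the following holds.

> (P-1) Every $A_J$ with $J\ne\emptyset$, every $S_v$, and every $S_v\triangle S_{v'}$ with $v\neq v'$ has size at least $k/4$. Every $S_v$ has size at most $2k$.

Indeed, there are $O(4^\ell)$ conditions, and by Chernoff bounds [4] each fails with probability at most $e^{-k/8}$. Under (P-1), the address of a uniform instance is uniform, and the tree has at most $m=2^{3k}$ leaves.

**The teacher.** Write $x'=x\oplus z$, and identify $z$ with a subset of $[n]$. If $x$ has address $v$, then every coordinate in
$$E_z(v)=z\cap\big(A\cup(S_v\cap S_{v+\mathrm{ad}(z)})\big)$$
separates the leaves of $x$ and $x'$. Call $v$ *active* for $z$ if $\mathrm{ad}(z)\ne0$ or $|S_v\cap z|$ is odd. For active $v$, the set $E_z(v)$ is nonempty.

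Assume (P-1), and condition on $z$ and $v$. If $\mathrm{ad}(z)\ne0$, the two labels are independent fair coins. If $\mathrm{ad}(z)=0$, the first label is a fair coin, and the labels differ exactly when $v$ is active. In both cases, given $z$ and any particular pair of unequal labels, the address is uniform over the active addresses.

We claim that the following also holds with probability $1-o(1)$.

> (P-2) For all $W\subseteq z\subseteq[n]$ with $|z|\ge n/3$, the set $E_z(v)$ meets $W$ for at least a $|W|/|z|$ fraction of the active addresses.

This is immediate if $W$ is empty, equals $z$, or meets $A$. Otherwise let $\mu=1-|W|/|z|$. For large $n$,
$$(1-p^2)^{|W|}\le\mu-\frac1{2n}.\tag{5}$$
By convexity in $|W|$, it suffices to check the two endpoints. At $|W|=1$, the inequality follows from $p^2\ge4/n$. At $|W|=|z|-1$, the left side is $e^{-\Omega(n^{1/3})}$ and the right side is at least $1/(2n)$.

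Fix the $A_j$, and regard the $S_v$ as drawn without conditioning. Set
$$Y_v=\mathbf 1[v\text{ active}]\,\big(\mathbf 1[E_z(v)\cap W=\emptyset]-\mu\big).$$
We need $\sum_vY_v\le0$. There are two cases.

- If $\mathrm{ad}(z)\neq0$, the $Y_v$ are equal within each pair $\{v,v+\mathrm{ad}(z)\}$ and independent across pairs. By (5), $\mathbb EY_v\le-1/(2n)$.
- If $\mathrm{ad}(z)=0$, the $Y_v$ are independent. An address is active with probability $\frac12(1-(1-2p)^{|z\setminus A|})\ge\frac13$. It is active and misses $W$ with probability $(1-p)^{|W|}\cdot\frac12(1-(1-2p)^{|z\setminus A|-|W|})$. This is at most $(1-p^2)^{|W|}$ times the probability of being active. By (5), $\mathbb EY_v\le-1/(6n)$.

By Hoeffding's inequality, $\sum_vY_v>0$ has probability $\exp(-\Omega(2^\ell/n^2))$. A union bound over the at most $3^n$ pairs $(W,z)$ proves the claim.

Fix a tree satisfying (P-1) and (P-2). Property (P-2) is Hall's condition for a fractional matching [16]. So, for each $|z|\ge n/3$ that has an active address, a uniform active address $v$ can be coupled with a uniform $i\in z$ in such a way that always $i\in E_z(v)$. When the labels differ, the teacher draws $i$ from this coupling given $v=\mathrm{ad}(x)$, and names the literal on coordinate $i$ that is true of $x$. For $|z|<n/3$ it uses the first element of $E_z(v)$.

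Our random problem is obtained by applying a uniformly random permutation of the coordinates to this tree and teacher.

**The queries.** A record is equivalent to a triple $(x,z,o)$. Here $o=(y,y',i)$ lists the two labels in $\{-1,1\}$ and the named coordinate, if any. Under $P_0$, let $x,z,y,y'$ be independent and uniform, and let $i$ be uniform in $z$ when $y\neq y'$ (and arbitrary if $z$ is empty). Let $L_{z,o}(x)$ and $L^0_{z,o}$ be the conditional probabilities of $o$ given $(x,z)$ under $P$ and $P_0$.

Let $\mathcal I$ consist of the nonempty sets of the forms $A_J$, $A_J\cup S_v$ and $A_J\cup(S_v\triangle S_{v'})$, after the permutation. There are at most $3\cdot8^\ell$ of them, with sizes between $k/4$ and $5k$. Each is uniformly distributed among the sets of its size.

The function $L_{z,o}$ is $\frac14(1+y\,c(x))(1+y'c(x\oplus z))$ times a function of $\mathrm{ad}(x)$. So its nonconstant Fourier coefficients are supported on $\mathcal I$, and each has magnitude at most one. For $|z|\ge n/3$, the choice of teacher gives
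$$\mathbb E_xL_{z,o}(x)=\big(1+yy'\,\mathbb E_x[c(x)c(x\oplus z)]\big)L^0_{z,o}=\Big(1+yy'\sum_{I\in\mathcal I}\hat c(I)^2\chi_I(z)\Big)L^0_{z,o}.$$

Given a query $\psi$, put $\psi_{z,o}(x)=\psi(x,z,o)$ and
$$g(z)=\mathbf 1[|z|\ge n/3]\sum_o yy'L^0_{z,o}\,\mathbb E_x\psi_{z,o}(x).$$
These functions are bounded by one and do not depend on the permutation. Expanding $L_{z,o}$ in the Fourier basis,
$$|P\psi-P_0\psi|\le2\Pr[|z|<n/3]+\mathbb E_z\sum_o\sum_{I\in\mathcal I}|\hat\psi_{z,o}(I)|+\sum_{I\in\mathcal I}|\hat g(I)| .$$
There are $2n+2$ values of $o$. By (4), the expectation over the permutation is at most
$$2e^{-n/18}+(2n+3)\cdot3\cdot8^\ell\,(n/k)^{-k/8}=2^{-\Omega(k\log n)}=m^{-\Omega(\log\log m)} .$$
Lemma 10 completes the proof. □

## C Proof of Theorem 9

PROOF: Let $n$ and $k$ be powers of two, with $n$ large and $\log_2^2n\le k<2\log_2^2n$. Put $\kappa=\lfloor\log n/\log k\rfloor$. Choose $k$ vectors in $\mathbb F_2^{\log_2n}$, any $\kappa$ of which are linearly independent. This can be done greedily, since each step excludes at most $k^{\kappa-1}<n$ vectors. The matrix with these columns generates a code $\mathcal C\subseteq\mathbb F_2^k$ with at most $n$ words. All nonzero words of its dual have weight above $\kappa$.

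Draw $n$ independent uniform partitions of $[n]$ into ordered blocks of size $k$. Give each block $S$ an independent uniform shift $v_S\in\mathbb F_2^k$. An instance is positive if $x|_S\in\mathcal C+v_S$ for some block $S$. This is a DNF formula with at most $n^3$ terms. Let $D$ be the following mixture. With probability $1/2$, the instance is uniform. Otherwise a uniform block $S$ is chosen, and $x$ is uniform subject to $x|_S\in\mathcal C+v_S$.

Consider an *ideal* record. In the first case it has a negative label. In the second it has a positive label and a uniform coordinate $i\in S$, which together with $x$ specifies a literal. The real and ideal records can be coupled to agree unless $x$ satisfies a term of a block that was not chosen. The shift of any such block is independent of $x$. So, averaged over the problem, this has probability at most $n^32^{-k}$.

Under $P_0$, let $x$ be uniform, let the label be an independent fair coin, and let a positive instance come with a uniform $i\in[n]$. In the ideal record $i$ is also marginally uniform, because the blocks form partitions. Given $S$, the density of $x$ is $1+\sum_I\pm\chi_I(x)$, where $I$ ranges over the supports of the nonzero dual words, placed on $S$.

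For a query $\psi$, write $\psi_i(x)$ for its value on a positive record with coordinate $i$. Its expectations under the ideal record and under $P_0$ differ by at most
$$\mathbb E_S\sum_{i=1}^n\sum_I|\hat\psi_i(I)| .$$
For each $j>\kappa$ there are at most $k^j$ sets $I$ of size $j$, and each is uniformly distributed over the choice of partitions. By (4) and the bound $\binom nj\ge(n/k)^j$ for $j\le k$,
$$\mathbb E|P\psi-P_0\psi|\le2n^32^{-k}+n\sum_{j=\kappa+1}^k\left(\frac{k^3}n\right)^{j/2}=n^{-\Omega(\log n/\log\log n)} .$$
The theorem follows from Lemma 10. □
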